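# Near-Optimal Bayesian Inference via Multilevel Particle Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle mirror descent, introduced by Dai, He, Dai and Song, approximates a posterior using likelihood evaluations at single data points. For a $\beta$-smooth model in dimension $d$, its guarantee requires $\varepsilon^{-(2+d/\beta)}$ particles and $\varepsilon^{-(3+d/\beta)}$ evaluations to reach $KL$-divergence $\varepsilon$. Its authors asked whether this complexity is optimal. We show that it is not, and we determine the optimum.

Consider $N$ log-likelihoods of Hölder norm at most $L$, and put $\kappa=N^2L^2/\varepsilon$ and $\alpha=d/(2\beta)$. In the worst case, order $\kappa^{\alpha}$ particles and $\kappa^{\alpha}\min\{N,\kappa\}^{(1-\alpha)_+}$ evaluations are sufficient and necessary, up to a squared logarithm in the evaluations when $\alpha=1$. We then determine the complexity near each individual posterior, up to logarithmic factors and one pass through the data. A single adaptive algorithm attains it. For $\beta\ge2$ and a posterior with finitely many nondegenerate modes, this algorithm reaches $KL$-divergence $N^{2-\beta-\min\{1,2\beta/d\}}$ at the cost of polylogarithmically many passes.

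## 1 Introduction

Bayesian inference asks for the posterior $q^*(\theta)\propto p(\theta)\prod_{i=1}^Np(x_i|\theta)$ of a parameter $\theta\in\mathbb R^d$. When the likelihood is a black box and $N$ is large, a natural measure of cost is the number of terms $p(x_i|\theta)$ that an algorithm evaluates.

Dai et al. [1] proposed particle mirror descent (PMD) for this problem. Each iteration takes a stochastic mirror step in the space of densities and replaces the result by a weighted kernel density estimator with $m_t$ particles. Their main theorem [1, Section 4.2] reads

$$
\mathbb E\,KL(q^*\|\tilde q_T)\le\frac{2\max\{KL(q^*\|p),M^2\}}{T}+\frac{\mathcal C_1}{T^2}\sum_{t=1}^Tt^2m_t^{-\frac{2\beta}{d+2\beta}}+\mathcal C_2\,m_T^{-\frac{\beta}{d+2\beta}}.\tag{1}
$$

Here $M$ bounds the stochastic gradients, and $\mathcal C_1$ is proportional to the reciprocal of a lower bound on the intermediate densities. Error $O(1/T)$ in (1) takes $m_t\asymp t^{2+d/\beta}$ particles, hence $T^{3+d/\beta}$ evaluations. The optimality of this complexity is the open question of [1].

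Later kernel-based mirror descent methods [2, 3] assume access to the full target. Better rates come from numerical analysis. One can interpolate the full log-posterior [4], paying $N$ evaluations per node, or estimate it by multilevel Monte Carlo [5, 6]. Both guarantees are worst-case, so they do not improve when the posterior concentrates.

We introduce *multilevel particle mirror descent* (MPMD) and prove lower bounds that apply to every black-box algorithm. The results are as follows.

**Fewer particles.** With $T$ steps and $m$ particles, the right side of (1) can be replaced by $O(N^2L^2(T^{-1}+m^{-2\beta/d}))$. No lower bound on a density is needed, and the prior is arbitrary (Theorem 3).

**Worst-case optimality.** For $\beta\ne d/2$, one schedule is optimal up to constants in particles, data points visited and likelihood evaluations. The constants are uniform in $N$, $L$ and $\varepsilon$ (Theorems 4 and 5).

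**Local optimality.** We define an explicit quantity $\mathcal C(q^*,L,\varepsilon)$ from covering numbers of the posterior. Adaptive MPMD uses $\mathcal C$ evaluations up to logarithms, without knowing $\mathcal C$. Apart from logarithms and one pass through the data, no reliable algorithm does better near any posterior from a smaller Hölder ball, even if it was designed for that posterior (Theorems 6 and 7).

Throughout, constants in $\lesssim,\gtrsim,\asymp$ depend only on $d$ and $\beta>0$ unless stated otherwise. We write $a\wedge b=\min\{a,b\}$ and

$$
\alpha=\frac d{2\beta},\qquad\kappa=\frac{N^2L^2}{\varepsilon},\qquad\Lambda=\log\frac\kappa\varepsilon,\qquad a_j=NL2^{-j\beta},\qquad\phi(u)=e^u-1-u.
$$

We always assume $0<\varepsilon\le1$ and $\kappa\ge2$.

## 2 Optimization View in Logarithmic Coordinates

Let $p$ be a known probability measure on a Borel set $\Omega\subseteq[0,1)^d$. Put $\ell_i=\log p(x_i|\cdot)$ and $f=\sum_i\ell_i$. For bounded $F$, let $q_F$ be the probability measure proportional to $e^Fp$. The posterior $q^*=q_f$ minimizes $KL(q\|p)-\int f\,dq$.

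### 2.1 Stochastic Mirror Descent on Log-Weights

For this objective, the stochastic mirror descent step [1, 7] is $q_t\propto q_{t-1}^{1-\gamma_t}p^{\gamma_t}e^{\gamma_tN\ell_{i_t}}$, where $i_t$ is a random index. Writing $q_t=q_{F_t}$ turns it into

$$
F_t=(1-\gamma_t)F_{t-1}+\gamma_tN\ell_{i_t},\qquad F_0=0.\tag{2}
$$

We use $\gamma_t=1/t$. The recursion is linear, so applying a fixed linear approximation to each $\ell_{i_t}$ is the same as applying it once to $F_T$. Approximation errors therefore do not accumulate as they do in the middle term of (1).

### 2.2 Tolerance to Errors in the Log-Weights

The next lemma converts errors in $F$ into $KL$-divergence.

**Lemma 1.**

*(a) If $|F-f|\le U$ pointwise, then $KL(q^*\|q_F)\le\int\phi(U)\,dq^*$.*

*(b) Let $F=f+b+\xi$, where $b$ is bounded and deterministic and $\xi$ is a bounded random function. If $\mathbb E\xi(\theta)=0$ and $\mathbb Ee^{\xi(\theta)}\le e^{V/2}$ for all $\theta$, then $\mathbb E\,KL(q^*\|q_F)\le\frac12(V+\|b\|_\infty^2)$.*

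Part (a) permits large errors where the posterior has little mass. Part (b) needs only pointwise control of the noise, which avoids the logarithmic loss of a union bound. All proofs are in the appendix.

## 3 Multilevel Particle Mirror Descent Algorithm

Let $\mathcal H(L)$ be the class of measurable $\ell:\Omega\to[-L,L]$ such that, for every $\theta\in\Omega$, some polynomial $P_\theta$ of degree at most $\lfloor\beta\rfloor$ satisfies

$$
|\ell(z)-P_\theta(z)|\le L\|z-\theta\|_\infty^\beta\qquad\text{for all }z\in\Omega.\tag{3}
$$

A *dataset* is a tuple $(\ell_1,\dots,\ell_N)\in\mathcal H(L)^N$. The values of $\beta$ and $L$ are known to the algorithm.

### 3.1 Posterior Approximation Using Interpolating Particles

A *cell of level $j\ge0$* is a nonempty intersection of $\Omega$ with a half-open dyadic cube of side $2^{-j}$. Let $s=\binom{\lfloor\beta\rfloor+d}{d}$ and $A=2s(1+2^\beta)$.

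**Lemma 2.** *Each cell $Q$ contains at most $s$ points, called its particles, that define a linear interpolation operator $I_Q$ with the following properties.*

*(a) $I_Q$ is a projection onto the polynomials of degree at most $\lfloor\beta\rfloor$ on $Q$, and $\sup_Q|I_Qg|$ is at most $2s$ times the maximum of $|g|$ over the particles.*

*(b) Let $I_j$ act as $I_Q$ on each cell of level $j$, and put $D_j=I_j-I_{j-1}$ with $I_{-1}=0$. For $\ell\in\mathcal H(L)$,*

$$
\|I_j\ell-\ell\|_\infty\le AL2^{-j\beta},\qquad\|D_j\ell\|_\infty\le AL2^{-j\beta}.
$$

### 3.2 Posterior Approximation Using Several Levels

Fine levels have many particles but small increments $D_j\ell_i$, so they need few data points. Following the multilevel idea of [5], we run (2) separately on each level. For an integer $1\le G\le N$, the result of $G$ steps on level $j$ is

$$
H_{j,G}=\frac NG\sum_{t=1}^GD_j\ell_{i_t}.\tag{4}
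$$

If $G<N$, the indices are independent and uniform. If $G=N$, they are $1,\dots,N$, so that $H_{j,N}=D_jf$. Each use of (4) draws fresh indices, shared by all cells of the level. Computing $H_{j,G}$ on one cell takes at most $2sG$ evaluations, at the particles of that cell and of its parent.

### 3.3 Overall Algorithm

The first schedule treats all cells of a level alike.

**Algorithm 1 (MPMD).**

1. Put $\kappa_j=A^2a_j^2/\varepsilon$. Let $J$ be the least $j$ with $\kappa_j\le1$, and let $\mathcal I=\{0\le j\le J:\kappa_j\le N\}$.
2. For $j\le J$ outside $\mathcal I$, set $G_j=N$. For $j\in\mathcal I$, set $G_j=N\wedge\lceil\kappa_j/\omega_j\rceil$, where
$$
\omega_j=\frac{\sqrt{\kappa_j}}{2\sum_{k\in\mathcal I}\sqrt{\kappa_k}}+\frac{\sqrt{2^{jd}\kappa_j}}{2\sum_{k\in\mathcal I}\sqrt{2^{kd}\kappa_k}}.
$$
3. Return $q_F$ with $F=\sum_{j=0}^JH_{j,G_j}$.

The second schedule halves the error in each round and stops refining cells of small estimated mass. Given $\delta\in(0,1)$, put $u_r=NL2^{-r}$. Let $R\ge1$ be the least $r$ with $u_r\le\sqrt\varepsilon$, let $J_r$ be the least $j$ with $Aa_j\le u_r/2$, and let $\bar J=J_R+1$. Set

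$$
\eta_r=\frac{\varepsilon}{4R\bar J\,e^{2u_{r-1}}\phi(u_{r-1})},\qquad
\Gamma=32A^2s^2\bar J^2\log\frac{2s2^{\bar Jd}R\bar J}{\delta},\qquad
G_{r,j}=N\wedge\Big\lceil\frac{\Gamma a_j^2}{u_r^2}\Big\rceil.
$$

**Algorithm 2 (adaptive MPMD).** Start with $F_0=0$ and $\Omega_0=\Omega$. For $r=1,\dots,R$:

1. Let $\mu_r$ be $q_{F_{r-1}}$ conditioned on $\Omega_{r-1}$.
2. For each $0\le j\le J_r$, select a smallest family $\mathcal S_{r,j}$ of level-$j$ cells with total $\mu_r$-mass at least $1-\eta_r$. Compute $H_{j,G_{r,j}}$ on these cells.
3. Let $\Omega_r$ be the set of points of $\Omega_{r-1}$ that lie in a selected cell at every level $j\le J_r$.
4. Set $F_r=\sum_{j\le J_r}H_{j,G_{r,j}}$ on $\Omega_r$, and $F_r=F_{r-1}$ elsewhere.

Return $q_{F_R}$.

Both outputs are the prior times the exponential of a piecewise polynomial, and can be used without further access to the data. Given the interpolation bases, Algorithm 1 builds $F$ with $O(1)$ arithmetic operations per evaluation. Normalizing the output, and computing cell masses in Algorithm 2, require prior integrals of explicit functions. These use no likelihood evaluations and are not included in our counts.

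## 4 Theoretical Guarantees

A *black-box algorithm* queries values $\ell_i(\theta)$, adaptively and with randomization, and then returns a probability measure $\hat q$. We write $n$ for its number of evaluations, $m$ for the number of distinct points $\theta$ it queries (particles), and $T$ for the number of distinct indices it visits.

The algorithm is *$\varepsilon$-reliable* if, on every dataset in $\mathcal H(L)^N$, it halts almost surely and $KL(q^*\|\hat q)\le\varepsilon$ with probability at least $9/10$. By Markov's inequality, expected error at most $\varepsilon/10$ is sufficient.

### 4.1 Worst-Case Convergence of MPMD

We begin with a one-level statement in the form of (1).

**Theorem 3 ($KL$-divergence).** *Given $m\ge s$, let $J$ be the largest integer with $s2^{Jd}\le m$. Run $T$ steps of (2) with independent uniform indices and with $I_J\ell_{i_t}$ in place of $\ell_{i_t}$. For every prior and dataset,*

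$$
\mathbb E\,KL(q^*\|q_{F_T})\lesssim N^2L^2\big(T^{-1}+m^{-2\beta/d}\big).
$$

Thus $T^{d/(2\beta)}$ particles give the rate $1/T$, where (1) needs $T^{2+d/\beta}$. Using several levels reduces the number of evaluations further. For $k\ge0$, define

$$
W_k=\kappa^{k/(2\beta)}\,(N\wedge\kappa)^{(1-k/(2\beta))_+}=\max_{1\le G\le N\wedge\kappa}G\,(\kappa/G)^{k/(2\beta)}.
$$

**Theorem 4 (worst-case upper bound).** *For every prior and dataset, Algorithm 1 satisfies $\mathbb E\,KL(q^*\|\hat q)\le\varepsilon$, with*

$$
m\lesssim\kappa^\alpha,\qquad T\lesssim N\wedge\kappa,\qquad n\lesssim W_d.
$$

*When $\alpha=1$, the bound on $n$ has an additional factor $\log^2(2(N\wedge\kappa))$.*

**Theorem 5 (worst-case lower bound).** *There are $\varepsilon_*,\kappa_*>0$, depending only on $d$ and $\beta$, such that the following holds. Let $p$ be uniform on $\Omega=[0,1)^d$, and let $N\ge1$, $\varepsilon\le\varepsilon_*$ and $\kappa\ge\kappa_*$. Every $\varepsilon$-reliable algorithm satisfies*

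$$
\sup\mathbb Em\gtrsim\kappa^\alpha,\qquad\sup\mathbb ET\gtrsim N\wedge\kappa,\qquad\sup\mathbb En\gtrsim W_d,
$$

*where the suprema are over datasets.*

**Remark.** These theorems answer the question of [1]. If $NL$ is held fixed and $N\ge\kappa$, the optimal exponent of $1/\varepsilon$ in the number of evaluations is $\max\{1,d/(2\beta)\}$. If $N$ and $L$ are both fixed, it is $d/(2\beta)$. The exponent given by (1) is $3+d/\beta$. Dai et al. allow the Hölder constant to vary with $\theta$, and Appendix C extends Theorem 4 to that setting.

### 4.2 Posterior-Dependent Convergence of MPMD

The hard posteriors in Theorem 5 are nearly uniform. Posteriors from large datasets usually occupy a small part of $\Omega$, and we now quantify how much this helps.

Let $K_j(q,\eta)$ be the least number of level-$j$ cells whose union has $q$-mass at least $1-\eta$. It is zero when $\eta\ge1$. With $G$ ranging over real numbers, define

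$$
\mathcal C(q,L,\varepsilon)=\max\bigg\{N,\ \sup_{j\ge0,\ 1\le G\le N}G\cdot K_j\Big(q,\frac{\varepsilon}{\phi(NL2^{-j\beta}/\sqrt G)}\Big)\bigg\}.\tag{5}
$$

To interpret (5), note that a subsample of $G$ data points leaves an uncertainty of order $u=a_j/\sqrt G$ on level $j$. By Lemma 1(a), this is affordable on a set of posterior mass $\varepsilon/\phi(u)$. The factor $K_j$ counts the cells that remain.

**Theorem 6 (adaptive upper bound).** *For every prior and dataset, with probability at least $1-\delta$, Algorithm 2 satisfies both*

$$
KL(q^*\|\hat q)\le\varepsilon\qquad\text{and}\qquad n\lesssim\big(\Lambda+\log(1/\delta)\big)^{5+d/\beta}\,\mathcal C(q^*,L,\varepsilon).
$$

*With $\delta=\kappa^{-\alpha}/10$, it is $\varepsilon$-reliable and $\mathbb En\lesssim\Lambda^{5+d/\beta}\,\mathcal C(q^*,L,\varepsilon)$.*

**Theorem 7 (local lower bound).** *Let $\varepsilon\le1/8$, let the prior be arbitrary, and let $\pi$ be the posterior of any dataset in $\mathcal H(L/2)^N$. For every $\varepsilon$-reliable algorithm there is a dataset in $\mathcal H(L)^N$, with posterior $\pi/2\le q^*\le2\pi$, on which*

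$$
N+\mathbb En\ \gtrsim\ \Lambda^{-d/\beta}\,\mathcal C(\pi,L,\varepsilon)\ \asymp\ \Lambda^{-d/\beta}\,\mathcal C(q^*,L,\varepsilon).
$$

**Remark.** Neither theorem assumes log-concavity, identifiability, a warm start or a sampling model for the data. The additive $N$ cannot be dropped in this generality, because a point-mass prior requires no evaluations.

The quantity (5) is easy to bound when the posterior concentrates near a set of dimension $k$. The case $k=0$ covers finitely many modes, and $k>0$ covers non-identifiable models.

**Corollary 8.** *Let $\beta\ge2$, $0\le k\le d$, $C_0\ge1$ and $C_0^{-1}\le L\le C_0$. Suppose that a nonempty set $S$ can be covered by $C_0h^{-k}$ cubes of side $h$ for every $h\in(0,1]$, and that*

$$
q^*\{\theta:\operatorname{dist}(\theta,S)>t\}\le C_0N^de^{-Nt^2/C_0}\qquad\text{for all }t>0.
$$

*Then, with constants that also depend on $C_0$,*

$$
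\mathcal C(q^*,L,\varepsilon)\lesssim N+W_k+(\Lambda/N)^{(d-k)/2}\,W_d.
$$

**Remark.** The tail condition holds if the prior has a density bounded below on the cube, $f$ is $O(N)$-Lipschitz, and $f\le\sup f-cN\operatorname{dist}(\cdot,S)^2$. In that case $\int e^fdp$ is at least a constant times $N^{-d}e^{\sup f}$.

For $k=0$ and $\varepsilon=N^{2-\beta-\min\{1,2\beta/d\}}$, we have $W_0\le N$ and $W_d\asymp N^{1+d/2}$. Algorithm 2 then uses $N\operatorname{polylog}N$ evaluations without being told $S$. The worst-case cost at the same accuracy is at least of order $N^{1+d/2}$.

**Open questions.** We do not determine the logarithmic factor at $\alpha=1$, or the best powers of $\Lambda$ in Theorems 6 and 7. We also do not know whether the total running time can always match the number of evaluations.

## 5 Related Work

| Method | Evaluations for accuracy $\varepsilon$ | Type of guarantee |
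|---|---|---|
| PMD [1] | $\varepsilon^{-(3+d/\beta)}$, with model-dependent constants | upper bound |
| Full-data interpolation [4] | $N\kappa^\alpha$ | worst case, exact values of $f$ |
| Multilevel Monte Carlo [5, 6] | $\kappa^{\max\{1,\alpha\}}$, up to logarithms | worst case, norm error $\sqrt\varepsilon$ in $f$ |
| MPMD | $\kappa^\alpha(N\wedge\kappa)^{(1-\alpha)_+}$ for $\alpha\ne1$ | minimax in $KL$ |
| Adaptive MPMD | $\mathcal C(q^*,L,\varepsilon)$, up to logarithms | locally minimax in $KL$ |

**Relation to kernel mirror descent.** Korba and Portier [2] and Bianchi et al. [3] prove almost sure convergence of kernel schemes that evaluate the full target. Chopin et al. [8] connect mirror descent with tempering. To our knowledge, this literature does not settle the complexity question of [1]. Our improvement changes the representation of the iterates. We claim no better rate for the original kernel algorithm.

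**Relation to approximation and multilevel methods.** Holzmüller and Bach [4] prove sharp rates for approximating smooth Gibbs measures from exact values at deterministic points. The second row of the table is their upper bound, converted to $KL$ and charged $N$ per value.

Multilevel estimation of a parameter-dependent mean goes back to Heinrich and Sindambiwe [5]; see also [6], and [9] for square-root allocation of samples. The third row is what that method gives without smoothness in the data variable. Algorithm 1 is an application of it, and for $\alpha\ge1$ it has the same exponent. For $\alpha<1$ and $L\asymp1$, Theorem 4 improves on both rows by a power of $N$. The main new results are the functional (5) and Theorems 6 and 7.

**Relation to adaptive surrogates and certified optimization.** Li and Marzouk [10], among others, concentrate a surrogate on the posterior region. The rounds of Algorithm 2 follow the elimination principle of bandit algorithms [11]. Function-dependent upper and lower bounds are known for certified Lipschitz maximization [12, 13, 14], and our hidden-peak argument is in that tradition. Approximating a posterior also requires estimating the function throughout the region that carries mass, which we treat by Assouad's method [15].

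**Relation to subsampling MCMC.** Control variates [16, 17] also use smoothness in $\theta$ to reduce subsampling noise, and Johndrow et al. [18] prove limitations of subsampling chains. Such samplers keep querying the data as they run. Our lower bounds concern the distribution returned after querying ends. They do not apply to the marginal law of a single draw, which can converge faster [4].

## 6 Conclusion

Interpolating log-weights removes the accumulation of approximation errors in particle mirror descent. Allocating data by level then gives the minimax cost in $KL$-divergence, up to a squared logarithm at $\beta=d/2$. Selecting cells by estimated mass gives the locally minimax cost, up to logarithms and one pass through the data.

# Appendix

We use the following standard facts. Hoeffding's lemma states that $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2a^2/2}$ if $|X|\le a$. Hence an average of $G$ independent copies deviates from its mean by more than $x$ with probability at most $2e^{-Gx^2/(2a^2)}$. We also use $KL\ge2\,TV^2$ and $KL(P\|Q)\ge\int(\sqrt{dP}-\sqrt{dQ})^2$.

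## A Error Tolerance

We have $\phi(u)=u^2\int_0^1(1-t)e^{ut}dt$. For $u\ge0$ and $\lambda\ge1$, it follows that

$$
\tfrac12u^2e^{u/3}\le\phi(u)\le\tfrac12u^2e^u,\qquad\phi(\lambda u)\ge\lambda^2\phi(u),\qquad\phi(-u)\le\phi(u).\tag{6}
$$

The first inequality is Jensen's for the density $2(1-t)$. Also $\phi(u)\le e^u$ for $u\ge0$, and $\phi(u)\le(e-2)u^2$ for $0\le u\le1$.

*Proof of Lemma 1.* With $h=F-f$,

$$
KL(q^*\|q_F)=\log\int e^h\,dq^*-\int h\,dq^*.
$$

Part (a) follows from $\log x\le x-1$ and $\phi(h)\le\phi(|h|)$. For (b), Jensen's inequality and Fubini's theorem give

$$
\mathbb E\,KL(q^*\|q_F)\le\frac V2+\log\int e^b\,dq^*-\int b\,dq^*.
$$

By Hoeffding's lemma, the last two terms sum to at most $\|b\|_\infty^2/2$. ∎

## B Error Bound for Interpolating Particles

*Proof of Lemma 2.* We use the classical construction of Fekete points. Let $e_1,\dots,e_k$, with $k\le s$, be a basis of the polynomials of degree at most $\lfloor\beta\rfloor$ restricted to $Q$. The supremum of $|\det(e_a(z_b))|$ over $z_1,\dots,z_k\in Q$ is finite and positive. Choose points that attain at least half of it. By Cramer's rule, their Lagrange functions are bounded by $2$ on $Q$. This gives (a).

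Let $\theta\in Q$, where $Q$ has level $j$. Since $P_\theta(\theta)=\ell(\theta)$ and $I_QP_\theta=P_\theta$ on $Q$, condition (3) gives

$$
|I_j\ell(\theta)-\ell(\theta)|=|I_Q(\ell-P_\theta)(\theta)|\le2sL2^{-j\beta}.\tag{7}
$$

The triangle inequality now bounds $D_j\ell$ for $j\ge1$. For $j=0$, use $|I_0\ell|\le2sL$. ∎

## C Convergence Analysis in the Worst Case

*Proof of Theorem 3.* We have $F_T=\frac NT\sum_tI_J\ell_{i_t}$ and $|I_J\ell_i|\le2sL$. Apply Lemma 1(b) with $b=I_Jf-f$ and $\xi=F_T-I_Jf$. Hoeffding's lemma allows $V=(2sNL)^2/T$, and Lemma 2 gives $\|b\|_\infty\le Aa_J\lesssim NLm^{-\beta/d}$. ∎

*Proof of Theorem 4.* The bias $b=I_Jf-f$ satisfies $\|b\|_\infty^2\le\varepsilon\kappa_J\le\varepsilon$. The levels are independent, those with $G_j=N$ are exact, and $|ND_j\ell_i|\le Aa_j$. Hoeffding's lemma therefore allows

$$
V=\sum_{j:G_j<N}\frac{A^2a_j^2}{G_j}\le\varepsilon\sum_{j\in\mathcal I}\omega_j=\varepsilon.
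$$

Lemma 1(b) gives the error bound.

To count resources, note that $\kappa_j=A^2\kappa4^{-j\beta}$ is a geometric sequence and that

$$
2^{jd}=(A^2\kappa/\kappa_j)^\alpha,\qquad 4^{-\beta}<\kappa_j\le N\wedge A^2\kappa\quad(j\in\mathcal I).
$$

Since $J\in\mathcal I$, we get $m\le s\sum_{j\le J}2^{jd}\lesssim\kappa^\alpha$. Also $G_j\lesssim\kappa_j/\omega_j$ on $\mathcal I$.

If $N<A^2\kappa$, then $T\le N\lesssim N\wedge\kappa$. Otherwise $\mathcal I$ contains all levels, and $T\le\sum_jG_j\lesssim(\sum_j\sqrt{\kappa_j})^2\lesssim\kappa$.

Finally, $n\le2s\sum_j2^{jd}G_j$. Levels outside $\mathcal I$ exist only if $N<A^2\kappa$. They have $\kappa_j>N$, so they contribute $\lesssim N(\kappa/N)^\alpha\lesssim W_d$. The levels in $\mathcal I$ contribute

$$
\lesssim\Big(\sum_{j\in\mathcal I}\sqrt{2^{jd}\kappa_j}\Big)^2\asymp\kappa^\alpha\Big(\sum_{j\in\mathcal I}\kappa_j^{(1-\alpha)/2}\Big)^2.
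$$

The last sum is $\lesssim(N\wedge\kappa)^{(1-\alpha)_+/2}$ if $\alpha\ne1$. If $\alpha=1$, it equals $|\mathcal I|\lesssim\log(2(N\wedge\kappa))$. ∎

**Remark (varying Hölder constants).** In [1], the constant in (3) may depend on $\theta$, and the $L_2$ bias estimate there uses its square-integrability. Applied at the first iteration, their gradient bound gives $N|\ell_i|\le M$. The likelihoods are then bounded above and away from zero. For bounded Taylor coefficients, taking logarithms changes $L(\theta)$ to at most a model-dependent multiple of $1+L(\theta)$.

Accordingly, suppose that $|\ell_i|\le L\wedge(M/N)$ and that (3) holds with constants $L_i(\theta)$ satisfying $N^{-1}\sum_i\int L_i^2\,dq^*\le L^2$. Estimate (7) then holds with $L_i(\theta)$. Adding squared bias and variance, the function $F$ of Algorithm 1 satisfies

$$
\mathbb E\int(F-f)^2dq^*\le A^2a_J^2+\sum_{j:G_j<N}\frac{A^2a_j^2}{G_j}\le2\varepsilon.
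$$

Truncating $F$ to $[-M,M]$ does not increase $|F-f|$ and makes it at most $2M$. Lemma 1(a) and (6) give expected $KL$-divergence at most $e^{2M}\varepsilon$. Theorem 4 therefore holds in this setting with the same exponents and a constant depending on $M$.

## D Convergence Analysis for the Adaptive Algorithm

We first show that $\mathcal C$ is stable under changes of its arguments.

**Lemma 9.** *Let $\lambda\ge1$.*

*(a) $\mathcal C(q,\lambda L,\varepsilon)\le2^d\lambda^{d/\beta}\,\mathcal C(q,L,\varepsilon)$.*

*(b) If $q'\le\lambda^2q$, then $\mathcal C(q',L,\varepsilon)\le\mathcal C(q,\lambda L,\varepsilon)$.*

*Proof.* (a) Let $k=\lceil\beta^{-1}\log_2\lambda\rceil$, so that $2^{kd}\le2^d\lambda^{d/\beta}$. Terms of (5) with $j<k$ are at most $2^{kd}N$. For $j\ge k$, use $\lambda a_j\le a_{j-k}$ and $K_j(q,\eta)\le2^{kd}K_{j-k}(q,\eta)$.

(b) Use $K_j(q',\eta)\le K_j(q,\eta/\lambda^2)$ and $\lambda^2\phi(u)\le\phi(\lambda u)$. ∎

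*Proof of Theorem 6.* For $r\le R$ we have $u_{r-1}>\sqrt\varepsilon$, so $\phi(u_{r-1})>\varepsilon/2$. Hence $\mu_r(\Omega_r)\ge1-\bar J\eta_r\ge1/2$, and every conditioning in the algorithm is well defined.

*Accuracy of the log-weights.* Regard each $H_{j,G_{r,j}}$ as defined on all of $\Omega$, although it is computed only on selected cells. There are at most $s2^{\bar Jd}R\bar J$ triples of a round, a level and a particle of that level. By Hoeffding's inequality and the choice of $\Gamma$, with probability at least $1-\delta$ every triple satisfies

$$
|H_{j,G_{r,j}}-D_jf|\le\frac{u_r}{4s\bar J}.
$$

We work on this event. The difference is a polynomial of degree at most $\lfloor\beta\rfloor$ on each level-$j$ cell, so Lemma 2(a) bounds it by $u_r/(2\bar J)$ everywhere. Summing over levels and adding the bias $Aa_{J_r}\le u_r/2$ gives

$$
|F_r-f|\le u_r\quad\text{on }\Omega_r.\tag{8}
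$$

This also holds for $r=0$.

*Accuracy of the output.* By (8), the density of $\mu_r$ with respect to $q^*(\cdot\,|\,\Omega_{r-1})$ lies in $[e^{-2u_{r-1}},e^{2u_{r-1}}]$. Therefore

$$
q^*(\Omega_{r-1}\setminus\Omega_r)\le e^{2u_{r-1}}\bar J\eta_r=\frac{\varepsilon}{4R\,\phi(u_{r-1})}\le\frac1{2R}.\tag{9}
$$

On $\Omega_{r-1}\setminus\Omega_r$ we have $F_R=F_{r-1}$. Lemma 1(a) gives

$$
KL(q^*\|q_{F_R})\le\sum_{r=1}^R\phi(u_{r-1})\,q^*(\Omega_{r-1}\setminus\Omega_r)+\phi(u_R)\le\frac\varepsilon4+(e-2)\varepsilon\le\varepsilon.
$$

*Number of selected cells.* By (9), $q^*(\Omega_{r-1})\ge1/2$, so $\mu_r\le2e^{2u_{r-1}}q^*$. By (6), $e^{4u}\phi(u)\le\phi(15u)$. With $\lambda=30\sqrt{8R\bar J}$, we obtain

$$
|\mathcal S_{r,j}|=K_j(\mu_r,\eta_r)\le K_j\Big(q^*,\frac{\varepsilon}{8R\bar Je^{4u_{r-1}}\phi(u_{r-1})}\Big)\le K_j\Big(q^*,\frac\varepsilon{\phi(\lambda u_r)}\Big).
$$

*Number of evaluations.* Let $B=2^{\beta+1}A$. Since $J_r\ge1$ is minimal, $Ba_j>u_r$ for all $j\le J_r$. Thus $G=N\wedge(Ba_j/u_r)^2$ lies in $[1,N]$. It satisfies $G_{r,j}\le(\Gamma+1)G$ and $\lambda u_r\le B\lambda a_j/\sqrt G$. By (5),

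$$
G_{r,j}|\mathcal S_{r,j}|\le(\Gamma+1)\,\mathcal C(q^*,B\lambda L,\varepsilon).
$$

Summing over $r$ and $j$ and applying Lemma 9(a) gives

$$
n\lesssim R\bar J\,\Gamma\lambda^{d/\beta}\,\mathcal C(q^*,L,\varepsilon).
$$

Here $R,\bar J,\lambda\lesssim\Lambda$ and $\Gamma\lesssim\Lambda^2(\Lambda+\log(1/\delta))$, which proves the first claim.

On every run, $n\le2sRN\sum_{j\le J_R}2^{jd}\lesssim\Lambda N\kappa^\alpha$. For $\delta=\kappa^{-\alpha}/10$, the failure event therefore contributes $\lesssim\Lambda N$ to $\mathbb En$. Since $\mathcal C\ge N$, the second claim follows. ∎

*Proof of Corollary 8.* Fix a nonzero term of the supremum in (5), and put $h=2^{-j}$ and $u=NLh^\beta/\sqrt G$. Then $\phi(u)>\varepsilon$, which forces $u>\sqrt\varepsilon$. Hence $G<\kappa$ and $h^{-1}<(\kappa/G)^{1/(2\beta)}$. It follows that $Gh^{-k}\le W_k$ and $Gh^{-d}\le W_d$.

Let $\rho^2=C_0(u+\log(C_0N^d/\varepsilon))/N$. The posterior mass outside the $\rho$-neighborhood of $S$ is at most $\varepsilon e^{-u}\le\varepsilon/\phi(u)$. Since $u/N\le C_0h^2$ and $\log N\lesssim\Lambda$, we have $\rho\lesssim h+\sqrt{\Lambda/N}$.

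Cover $S$ by cubes of side $r=1\wedge(h+\sqrt{\Lambda/N})$. The number of level-$j$ cells that meet the neighborhood is then

$$
\lesssim r^{-k}(r/h)^d\lesssim h^{-k}+(\Lambda/N)^{(d-k)/2}h^{-d}.
$$

Multiplying by $G$ proves the corollary. ∎

## E Lower Bounds

### E.1 Hiding One Bit in Each Cell

Let $c_0=1/3200$.

**Lemma 10.** *For every real $G\in[1,N]$ there are exchangeable laws $P_0,P_1$ on $[-1,1]^N$, with finite support, such that:*

*(a) under $P_b$, the coordinates sum to exactly $bN/\sqrt G$;*

*(b) the laws of the first $\lfloor c_0G\rfloor$ coordinates are at total variation distance at most $1/10$.*

*Proof.* If $c_0G<1$, take the constant vectors with entries $0$ and $1/\sqrt G$.

Otherwise $N\ge G\ge3200$. Let $k=\lceil N/\sqrt G\rceil$, so that $k\le2N/\sqrt G\le N/8$. Put $w=N/(k\sqrt G)\le1$ and $N_0=\lfloor N/2\rfloor$. Let $P_b$ be the law of $(w(Z_i-N_0/N))_{i\le N}$, where $Z$ is a uniform binary vector with $N_0+b k$ ones. Then (a) holds.

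Consider any binary prefix of length less than $c_0G\le N/8$. Under $P_1$, at least $N/4$ ones and $N/4$ zeros remain. The conditional probabilities $x,y$ of a further one under $P_0,P_1$ differ by $k$ divided by the number of remaining entries. Their binary divergence is thus at most

$$
\frac{(x-y)^2}{y(1-y)}\le\frac{k^2}{(N/4)^2}\le\frac{64}G.
$$

The chain rule and Pinsker's inequality bound the total variation distance by $\sqrt{32c_0}=1/10$. ∎

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$. For a level-$j$ cell $Q$ whose cube has lower corner $2^{-j}z$, put $\psi_Q(\theta)=\psi(2^j\theta-z)$. Call $z\bmod2$ the *color* of $Q$. There are $2^d$ colors. Within one color, the functions $\psi_Q$ have disjoint supports, and $\psi_Q$ equals $1$ on $Q$ and $0$ on the other cells.

There is $c_1=c_1(d,\beta)>0$ such that

$$
c_1L2^{-j\beta}\sum_Q\sigma_Q\psi_Q\in\mathcal H(L/2)\tag{10}
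$$

for all sums over one color with $|\sigma_Q|\le1$. To see this, note that in the variable $x=2^j\theta$ the sum has uniformly bounded derivatives up to order $\lceil\beta\rceil$. Its Taylor remainder of degree $r=\lceil\beta\rceil-1$ is therefore $\lesssim\|x-y\|_\infty^r\wedge\|x-y\|_\infty^{r+1}\le\|x-y\|_\infty^\beta$.

Let $(\ell_i^0)\in\mathcal H(L/2)^N$ have posterior $\pi$. Call $(j,G,v)$ *admissible* if $1\le G\le N$ and $0<v\le c_1a_j/\sqrt G$. Given such a triple, take a family $\mathcal A$ of level-$j$ cells of one color and bits $b\in\{0,1\}^{\mathcal A}$. Draw vectors $\sigma_Q\sim P_{b_Q}$ independently, and set

$$
\ell_i=\ell_i^0+\frac{v\sqrt G}N\sum_{Q\in\mathcal A}\sigma_{Q,i}\psi_Q.
$$

By (10), this dataset lies in $\mathcal H(L)^N$. By Lemma 10(a), its posterior depends only on $b$:

$$
\pi_b\propto\exp\Big(v\sum_{Q\in\mathcal A}b_Q\psi_Q\Big)\pi.
$$

A query $(i,\theta)$ *touches* $\sigma_{Q,i}$ if $\psi_Q(\theta)>0$. It touches at most one entry, and its answer depends on no other entry. Call $Q$ *explored* if more than $c_0G$ distinct entries of $\sigma_Q$ are touched. If $X$ is the number of explored cells, then

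$$
n\ge c_0GX,\qquad m\ge X,\qquad T\ge c_0G\,\mathbf 1\{X\ge1\}.\tag{11}
$$

Write $\mathbb P_b$ for probability over the dataset and the algorithm, given $b$.

**Lemma 11.** *If $b$ and $b'$ differ only at $Q$, then every event $E$ determined by the output satisfies*

$$
\big|\mathbb P_b(E,\ Q\text{ unexplored})-\mathbb P_{b'}(E,\ Q\text{ unexplored})\big|\le1/10.
$$

*Proof.* By exchangeability, we may generate the entries of $\sigma_Q$ in the order in which they are first touched, using successive coordinates of a draw from $P_{b_Q}$. Couple the first $\lfloor c_0G\rfloor$ coordinates under $b$ and $b'$ so that they agree with probability at least $9/10$. Share all other randomness. When these coordinates agree, the two runs coincide until $Q$ becomes explored or both halt. ∎

### E.2 Small and Large Perturbations

Put $C_1=2000\cdot2^{d+1}$ and $K_*=2^{d+3}$. Fix an $\varepsilon$-reliable algorithm and an admissible triple $(j,G,v)$.

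**Lemma 12 (small perturbations).** *Suppose that $v\le1/2$ and $K:=K_j(\pi,C_1\varepsilon/v^2)\ge K_*$. Then some dataset of the above form has $\pi/2\le q^*\le2\pi$ and $\mathbb EX\ge K/K_*$.*

*Proof.* For every $b$, the density of $\pi_b$ with respect to $\pi$ lies in $[e^{-v},e^v]\subset[1/2,2]$.

*Choice of cells.* Let $\eta=C_1\varepsilon/v^2$ and $k=\lfloor(K-1)/2^{d+1}\rfloor\ge K/2^{d+2}$. Remove the $2k$ heaviest cells of each color, or all of them if there are fewer. This removes fewer than $K$ cells, so mass greater than $\eta$ remains. Some color therefore has cells $Q_1,Q_2,\dots$ with positive masses $w_1\ge w_2\ge\cdots$ and $\sum_{i>2k}w_i>2^{-d}\eta$.

Let $\mathcal A$ consist of the even-numbered cells, and write $b_i$ for the bit of $Q_{2i}$. Put $y_i=w_{2i}\wedge w_{2k}$ and $Y=\sum_iy_i$. Then

$$
y_i\le\frac Yk,\qquad Y\ge\sum_{i\ge k}w_{2i}\ge\frac12\sum_{i\ge2k}w_i>2^{-d-1}\eta.\tag{12}
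$$

*Decoding the bits.* Under $\pi_b$, the conditional probability of $Q_{2i}$ given $Q_{2i-1}\cup Q_{2i}$ is

$$
x_i(b_i)=\frac{w_{2i}e^{vb_i}}{w_{2i-1}+w_{2i}e^{vb_i}}.
$$

Since $x_i(0)\le1/2$ and $v\le1/2$,

$$
\frac{x_i(1)}{x_i(0)}\ge\frac{2e^v}{1+e^v}=1+\tanh\frac v2\ge\Big(1+\frac v5\Big)^2.
$$

Let $\hat x_i$ be the same conditional probability under $\hat q$. If the pair has zero $\hat q$-mass, the divergence is infinite and we set $\hat x_i=0$. Let $\hat b_i$ be the bit for which $\sqrt{x_i(\hat b_i)}$ is closest to $\sqrt{\hat x_i}$.

If $\hat b_i\ne b_i$, the binary divergence between $x_i(b_i)$ and $\hat x_i$ is at least $(\sqrt{x_i(b_i)}-\sqrt{\hat x_i})^2\ge v^2x_i(0)/100$. The pair has $\pi_b$-mass at least $(w_{2i-1}+w_{2i})/2$. The chain rule therefore gives

$$
KL(\pi_b\|\hat q)\ge\frac{v^2}{200}\,\mathcal E,\qquad\mathcal E:=\sum_iy_i\mathbf 1\{\hat b_i\ne b_i\}.
$$

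By (12), $KL(\pi_b\|\hat q)\le\varepsilon$ implies $\mathcal E\le200\eta/C_1<Y/10$. Since always $\mathcal E\le Y$, reliability gives $\mathbb E\mathcal E\le Y/5$.

*Exploration is necessary.* Draw $b$ uniformly. Apply Lemma 11 in both directions to the bit $b_i$, and average over the other bits. This gives

$$
\mathbb P(\hat b_i\ne b_i)\ge\frac12\Big(\mathbb P(Q_{2i}\text{ unexplored})-\frac1{10}\Big).
$$

Multiply by $y_i$, sum over $i$, and use $y_i\le Y/k$:

$$
\frac Y5\ge\frac{9Y}{20}-\frac Y{2k}\,\mathbb EX.
$$

Thus $\mathbb EX\ge k/2\ge K/K_*$ on average over the datasets, and hence for one of them. ∎

**Lemma 13 (large perturbations).** *Let $\varepsilon\le1/8$. Suppose that $K\ge K_*$ cells of level $j$ each have $\pi$-mass at least $4e^{-v}$. Then some dataset of the above form has $q^*=\pi$ and $\mathbb EX\ge K/K_*$.*

*Proof.* Let $\mathcal A$ consist of at least $K/2^d$ of these cells, all of one color. Put $U_Q=\{\psi_Q>0\}$ and $E_Q=\{\hat q(U_Q)\ge1/2\}$. The sets $U_Q$ are disjoint, so at most two of the events $E_Q$ occur.

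Suppose only the bit of $Q$ equals one. The normalizing constant of $\pi_b$ relative to $\pi$ is then at least $4$, so $\pi_b(U_Q)\ge3/4$. By Pinsker's inequality, $KL(\pi_b\|\hat q)\le1/8$ implies $E_Q$. Hence $\mathbb P_b(E_Q^c)\le1/10$.

Let $\mathbb P_{\mathbf 0}$ correspond to all bits being zero, in which case the posterior is $\pi$. Lemma 11 gives $\mathbb P_{\mathbf 0}(E_Q^c,\ Q\text{ unexplored})\le1/5$, and so

$$
\mathbb P_{\mathbf 0}(Q\text{ explored})\ge\frac45-\mathbb P_{\mathbf 0}(E_Q).
$$

Summing over $Q$ gives $\mathbb E_{\mathbf 0}X\ge\frac45\cdot2^{-d}K-2\ge K/K_*$. One of the datasets attains at least this average. ∎

### E.3 Proofs of the Lower Bound Theorems

*Proof of Theorem 5.* Take $\ell_i^0=0$, so that $\pi$ is uniform. Let $\varepsilon_*=1/(8C_1)$ and $v=\sqrt{2C_1\varepsilon}\le1/2$. Then $K_j(\pi,C_1\varepsilon/v^2)\ge2^{jd-1}$, which is at least $K_*$ when $j\ge5$.

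For $1\le G\le N$, the triple $(j,G,v)$ is admissible exactly when $G4^{j\beta}\le c_2\kappa$, where $c_2=c_1^2/(2C_1)$. Let $\kappa_*=4^{5\beta}/c_2$ and $\bar G=N\wedge(\kappa/\kappa_*)$, so that $1\le\bar G\asymp N\wedge\kappa$.

For $G\in\{1,\bar G\}$, take the largest admissible $j$. Then $j\ge5$ and $2^{jd}\asymp(\kappa/G)^\alpha$. Lemma 12 gives a dataset with $\mathbb EX\gtrsim2^{jd}$. Since $X\le2^{jd}$, this dataset also has $\mathbb P(X\ge1)\gtrsim1$. By (11),

$$
\mathbb Em\gtrsim(\kappa/G)^\alpha,\qquad\mathbb ET\gtrsim G,\qquad\mathbb En\gtrsim G(\kappa/G)^\alpha.
$$

Choose $G=1$ for $m$, choose $G=\bar G$ for $T$, and choose the better of the two for $n$. ∎

*Proof of Theorem 7.* By Lemma 9, $\mathcal C(q^*,L,\varepsilon)\asymp\mathcal C(\pi,L,\varepsilon)$ whenever $\pi/2\le q^*\le2\pi$. Let $\lambda=C_2\Lambda$, where $C_2=C_2(d,\beta)$ is large enough for the inequalities below. By Lemma 9(a), it suffices to find a dataset with $\pi/2\le q^*\le2\pi$ and

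$$
N+\mathbb En\gtrsim\mathcal C(\pi,L/\lambda,\varepsilon).
$$

If the right side is at most $2K_*N$, the original dataset works. Otherwise choose $(j,G)$ attaining at least half of the supremum in (5), and put

$$
u=\frac{a_j}{\lambda\sqrt G},\qquad K=K_j\Big(\pi,\frac\varepsilon{\phi(u)}\Big).
$$

Then $K\ge K_*$, and $(j,G,v)$ is admissible for all $0<v\le c_1\lambda u$. By (11), it remains to find a dataset with $\mathbb EX\ge K/K_*$.

*Case 1: $u\le1/(2\sqrt{C_1})$.* Take $v=\sqrt{C_1}\,u\le1/2$, which is admissible when $c_1\lambda\ge\sqrt{C_1}$. Since $\phi(u)\le u^2$, we have $C_1\varepsilon/v^2\le\varepsilon/\phi(u)$. Hence $K_j(\pi,C_1\varepsilon/v^2)\ge K$, and Lemma 12 gives the dataset.

*Case 2: $u>1/(2\sqrt{C_1})$.* For $\lambda\ge2\sqrt{C_1}$ we have $a_j\ge\lambda u\ge1$. Thus $2^{j\beta}\le NL\le\sqrt\kappa$, and $2^{jd}\le\kappa^\alpha$.

The $K-1$ heaviest cells leave out mass greater than $\varepsilon/\phi(u)\ge\varepsilon e^{-u}$, and there are at most $2^{jd}$ cells. Each of the $K$ heaviest cells therefore has mass at least $\kappa^{-\alpha}\varepsilon e^{-u}=4e^{-v}$, where

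$$
v=u+\log(4\kappa^\alpha/\varepsilon).
$$

Since $u\gtrsim1$ and $\Lambda\ge\log2$, we have $v\lesssim\Lambda u$. Hence $v\le c_1\lambda u$ for $C_2$ large enough, and Lemma 13 gives the dataset. ∎
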